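# Resolution Thresholds for Finding Stable Communities in Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong communities of a convex game are unique, hierarchical and computable in polynomial time, but they fail to separate two cliques joined by a perfect matching. We ask how faint a community can be and still be found. Call a coalition stable if splitting it requires a larger subsidy per player than detaching it from the other players, and call the ratio of the two subsidies its contrast. The stable communities form a unique dendrogram. For a convex game on $n$ players given by a value oracle, finding the stable communities of size $k\le n/2$ and contrast at least $\rho$ takes $\exp(\Theta(k/\rho^2))$ time, up to polynomial factors, whenever $\rho$ exceeds an absolute constant. The algorithm is deterministic, and the lower bound is unconditional. Our main result is that one more order of convexity removes this barrier. If the third differences of the characteristic function are also nonnegative, as for graphs and hypergraphs, a randomized polynomial-time algorithm finds every stable community of size $k$ whose contrast exceeds a constant times $\sqrt{\log k}$, regardless of $n$. Both algorithms return only stable communities, the second with high probability. Under this requirement, a threshold of $o(\sqrt{\log k})$ would improve on the Arora–Rao–Vazirani factor for estimating edge expansion.

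**Keywords:** convex games; community detection; resolution limit; submodular functions

## 1. Introduction

A community is usually pictured as a group that is hard to cut apart and loosely attached to everything else [1]. The resolution of a detection method describes how pronounced this difference must be before the method notices it. For modularity, the answer depends on the size of the whole network, so even cliques can be missed [2].

Zhao, Al-Bashabsheh and Chan [3], building on [4], defined strong communities through the core of a convex game. These communities are unique, form a dendrogram, and can be computed for any supermodular function. They also separate the cliques in the example of [2]. However, they have a resolution limit of their own: one outside edge per member can hide an arbitrarily large clique (Example 1). It is natural to ask how much of this loss is forced by the generality of convex games.

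The closest earlier results concern finding a single sparse cut. For a submodular function given by an oracle, Svitkina and Fleischer [5] showed that the best approximation factor with polynomially many queries is $\Theta(\sqrt{n/\log n})$. For graphs, a factor $O(\sqrt{\log n})$ is achievable [6,7], as is $O(\log k)$ when the smaller side has $k$ nodes [8]. Polylogarithmic factors extend to polymatroidal networks and certain submodular hypergraphs [9,10]. These algorithms need the network as part of the input.

We define stable communities by comparing the cost of detaching a coalition with the cost of splitting it, and we determine the contrast at which they can be found in polynomial time. For general convex games, the threshold has order $\max\{1,\sqrt{k/\log n}\}$. For games that are convex of order three, $O(\sqrt{\log k})$ suffices. The reason is that any core allocation turns such a game into a network, which can be constructed from coalition values alone. The same argument approximates sparsest cut within $O(\sqrt{\log k})$ for this class in the oracle model.

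Section 2 collects the background, and Section 3 defines stable communities. Section 4 states their properties and the resolution theorems. Section 5 gives the algorithms, Section 6 relates the results to other formulations, and Section 7 concludes. The proofs are in Appendix A.

## 2. Cooperative Game

A game $(V,g)$ has a set $V$ of $n\ge2$ players and a characteristic function $g:2^V\to\mathbb Q$ with $g(\emptyset)=0$. Algorithms access $g$ only by querying its values. "Polynomial" means polynomial in $n$ and the encoding length of these values.

Write $x(S)=\sum_{i\in S}x_i$ and $\Delta_i g(S)=g(S\cup\{i\})-g(S)$. The game is *convex* if $g$ is supermodular, that is, if $\Delta_i\Delta_jg(S)\ge0$ for distinct $i,j\notin S$. It is *convex of order three* if, in addition,

$$\Delta_i\Delta_j\Delta_l\,g(S)\ge0\qquad\text{for distinct } i,j,l\notin S. \tag{1}$$

Condition (1) says that two players complement each other at least as much in a larger coalition. Equivalently, every $\Delta_lg$ is supermodular. See [11] for such higher-order conditions.

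The following games are convex of order three:

- The total weight of the hyperedges inside $S$, for nonnegative weights.
- The total weight $\mathbf 1^\top(I-A_S)^{-1}\mathbf 1$ of the walks inside $S$, for a nonnegative matrix $A$ of spectral radius below one. This is a hypergraph game that may have exponentially many hyperedges.
- The function $\max\{0,x(S)-t\}^2$ with $x\ge0$ and $t\ge0$, which in general is not a hypergraph game.

The core is
$$\operatorname{Core}(V,g)=\{z\in\mathbb R^V: z(V)=g(V),\ z(S)\ge g(S)\text{ for all }S\subseteq V\}.$$
A *polymatroid function* is a nondecreasing submodular function that vanishes at $\emptyset$. We use four standard facts.

- **(F1)** A submodular function can be minimized in polynomial time [12].
- **(F2)** An ordering of $V$ defines the marginal vector $z_v=\Delta_vg(P_v)$, where $P_v$ is the set of predecessors of $v$. The core of a convex game is the convex hull of these vectors [13]. A rational core point can be written as a convex combination of at most $n$ of them in polynomial time [12].
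- **(F3)** If $g_1$ is supermodular, $f_1$ is submodular, both vanish at $\emptyset$, and $g_1\le f_1$, then some vector $z$ satisfies $g_1(S)\le z(S)\le f_1(S)$ for all $S$. It can be found in polynomial time [12,14].
- **(F4)** For a polymatroid function $\phi$, the Lovász extension $\hat\phi(w)=\int_0^\infty\phi(\{u:w_u>t\})\,dt$ is convex, nondecreasing and positively homogeneous on $w\ge0$. Its values and subgradients are computable in polynomial time [12].

## 3. Problem Formulation

From now on, $(V,g)$ is convex. By Theorem 1 of [3], the strength of a coalition $C$ with $|C|\ge2$ is
$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}. \tag{2}$$
The strong communities are the maximal sets with $\sigma(C)>\alpha$, as $\alpha$ varies.

**Example 1.** Join two copies of $K_k$ by a perfect matching. The graph is $k$-regular, and every nontrivial cut has at least $k$ edges. Up to scaling, the graph game of [3] with parameter $\beta$ is $g(B)=\beta k|B|-\operatorname{cut}(B)$. Thus $\sigma(V)>\beta k$. For $C\ne V$, taking a singleton $B$ in (2) gives $\sigma(C)\le\beta k$. Hence $V$ is the only strong community, for every $\beta$.

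To obtain a finer notion, consider the worth lost when the players separate into two camps:
$$\lambda(S)=g(V)-g(S)-g(V\setminus S). \tag{3}$$
This function is nonnegative, symmetric and submodular. If $g(S)$ is the weight of the edges inside $S$ in an undirected graph, then $\lambda$ is the cut function. We use this game for all statements about graphs.

Suppose player $i$ receives a subsidy $x_i$, possibly negative, for joining the first camp. The players then maximize their total payoff by choosing a camp $T$ that minimizes $\lambda(T)-x(T)$.

**Definition 1.** The *price* $\pi(S)$ is the least value of $\|x\|_\infty$ for which $S$ minimizes $\lambda(T)-x(T)$ over $T\subseteq V$.

The price has a formula that is a two-sided counterpart of (2).

**Proposition 1.** *For every $S\subseteq V$,*
$$\pi(S)=\max_{T\ne S}\frac{\lambda(S)-\lambda(T)}{|S\triangle T|}. \tag{4}$$

**Proof.** See Appendix A.1. □

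Say that $S$ *splits* $C$ if both $C\cap S$ and $C\setminus S$ are nonempty.

**Definition 2.** For $|C|\ge2$, let $\tau(C)=\min\{\pi(S):S\text{ splits }C\}$. The set $C$ is a *stable community* if $\tau(C)>\pi(C)$. Its *contrast* is
$$\rho(C)=\tau(C)/\pi(C)\in(1,\infty].$$

On graphs, the definition captures the usual picture. The *edge expansion* of a graph on $C$ is the minimum of $\operatorname{cut}(A)/\min\{|A|,|C\setminus A|\}$ over $\emptyset\ne A\subsetneq C$.

**Proposition 2.** *Suppose that $C$ induces a subgraph of edge expansion $h$, and that the edges between $C$ and $V\setminus C$ have total weight at most $b$ at every node. Then $\pi(C)\le b$ and $\tau(C)\ge h-b$.*

**Proof.** See Appendix A.2. □

**Example 2.** For $k\ge5$, each clique in Example 1 is stable, with contrast at least $k/2-1$. The same holds for the cliques in an arbitrarily long ring of copies of $K_k$ linked by disjoint edges.

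## 4. Main Results

### 4.1. Characterization of Stability

The definition of $\tau(C)$ involves sets that reach outside $C$. We first replace it by a quantity that involves only subsets of $C$.

**Definition 3.** For $a\ge0$, a set $\emptyset\ne Y\subsetneq X$ is an *$a$-crack* of $X$ if
$$\lambda(Y)\le a|Y|\qquad\text{and}\qquad\lambda(Y)\le\lambda(X)+a|X\setminus Y|. \tag{5}$$
The *cohesion* $\kappa(X)$ is the least $a$ for which $X$ has an $a$-crack.

**Lemma 1.** *Let $|C|\ge2$.*

*(a) If $C$ is stable, then $\kappa(C)\ge\tau(C)$.*

*(b) Suppose $\kappa(C)\ge2\pi(C)$. For every $S$ that splits $C$, some $S'\in\{S\cup C,\ S\setminus C\}$ satisfies*
$$\lambda(S)-\lambda(S')\ge(\kappa(C)-2\pi(C))\,|S\triangle S'|.$$
*In particular, $\tau(C)\ge\kappa(C)-2\pi(C)$.*

**Proof.** See Appendix A.3. □

### 4.2. Representation of Stable Communities

**Theorem 1.** *Any two stable communities are disjoint or nested. If $D\subsetneq C$ are both stable, then $\pi(C)<\tau(C)\le\pi(D)<\tau(D)$.*

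**Proof.** See Appendix A.4. □

Together with $V$ and the singletons, the stable communities therefore form a dendrogram determined by the game alone. A community $C$ occupies the subsidy levels in $[\pi(C),\tau(C))$, and its contrast measures how long it persists.

### 4.3. Resolution Thresholds

Below, $c_1$ and $c_2$ are absolute constants.

**Theorem 2.** *Given a convex game and an integer $1\le m\le n$, a deterministic algorithm runs in $2^m$ times polynomial time and returns a family of stable communities that includes every stable community $C$ with*
$$\rho(C)\ge c_1\sqrt{1+|C|/m}.$$

**Proof.** See Section 5.2 and Appendix A.8. □

The matching lower bound uses the hard function of Svitkina and Fleischer [5]. We show that its hidden set is a stable community.

**Theorem 3.** *Let $2\le k\le n/2$, and let $\rho>1$ be rational. There is a random convex game on $n$ players, having a stable community $R$ of size $k$ and contrast at least $\rho$, with the following property. If the queries and returned sets of a randomized algorithm number at most $q$ in total, then it returns a set $S$ with $|S\triangle R|<(1-1/\rho)k$ with probability at most*
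$$2q\exp\!\big(-k/(4\rho^2)\big).$$

**Proof.** See Appendix A.5. □

For $\rho\ge2c_1$, take $m=\lceil2c_1^2k/\rho^2\rceil$ in Theorem 2. The two theorems then give the complexity $\exp(\Theta(k/\rho^2))$, up to polynomial factors. In particular, contrast $\max\{2c_1,\epsilon\sqrt{k/\log n}\}$ can be reached in polynomial time for every fixed $\epsilon>0$. A contrast $1<\rho=o(\sqrt{k/\log n})$ cannot.

Our main theorem shows how much condition (1) changes the answer.

**Theorem 4.** *Given a game that is convex of order three, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a family of stable communities that includes every stable community $C$ with*
$$\rho(C)\ge c_2\sqrt{\log|C|}.$$

**Proof.** See Section 5.3 and Appendix A.11. □

Theorem 4 also covers convex games whose third differences are all nonpositive. Indeed, the game $S\mapsto g(V\setminus S)-g(V)$ is then convex of order three and has the same function $\lambda$.

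## 5. Computation of Stable Communities

### 5.1. Divide-and-Conquer

We reduce exact recovery of communities to approximate detection of cracks.

A *crack finder for size $k$ with loss $\gamma\ge1$* receives a set $X$ with $|X|\ge2$ and a number $a>0$. It returns either a $\gamma a$-crack of $X$ or nothing. It may return nothing only if $X$ has no $a$-crack with at most $k$ players.

The procedure $\mathrm{Refine}(k,a)$ starts from the partition $\{V\}$. It repeats the following steps while some unmarked part $X$ has at least two players:

1. Call the crack finder on $(X,a)$. If it returns nothing, mark $X$.
2. If it returns $Y$, compute a minimizer $T$ of
$$\lambda(T)+2\gamma a\,|T\triangle Y|\qquad\text{over }T\subseteq X, \tag{6}$$
and replace $X$ by $T$ and $X\setminus T$.

The set $Y$ may cut through a community. Step 2 repairs this, in the manner of the flow-based cut improvement of Andersen and Lang [15].

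**Proposition 3.** *Suppose a crack finder with loss $\gamma(k)$ is available for each size $2\le k\le n$. With polynomially many calls and polynomial additional time, one can compute a family of stable communities that includes every stable $C$ with $\rho(C)\ge18\gamma(|C|)$.*

**Proof.** See Appendix A.6. □

To construct crack finders, fix $X$ and put $N=|X|$. For $T\subseteq X$, define
$$\bar a=\frac{\lambda(X)}N,\qquad f(T)=\lambda(T)-\bar a|T|,\qquad \Phi(T)=\frac{f(T)}{\min\{|T|,N-|T|\}}, \tag{7}$$
where $\Phi$ is defined only for $T\ne\emptyset,X$. The function $f$ is submodular and vanishes at $\emptyset$ and $X$, but it need not be symmetric.

A *sparse-set routine for size $k$ with loss $\eta$* receives $b>0$ and a set $X$ for which $f\ge0$. It returns either a set $T$ with $\Phi(T)\le\eta b$ or nothing. It may return nothing only if no $Y$ with $|Y|\le k$ has $\Phi(Y)\le b$.

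**Lemma 2.** *A sparse-set routine with loss $\eta$ yields a crack finder for the same size with loss $2\eta+1$, using polynomial additional time.*

**Proof.** See Appendix A.7. □

### 5.2. Using Pseudorandom Subsidies

Svitkina and Fleischer [5] find sparse cuts by minimizing a submodular function under a random linear perturbation. We use a deterministic family of perturbations whose guarantee depends on $k$ rather than $n$. The players are hashed into $m$ buckets and given four-wise independent signs, and all $2^m$ ways of flipping whole buckets are tried. The bucket idea comes from Rabani and Shpilka [16], and the analysis uses the fourth moment method [17].

**Proposition 4.** *For convex games and $1\le m\le n$, there is a deterministic sparse-set routine for size $k$ with loss $O(\sqrt{1+k/m})$ that runs in $2^m$ times polynomial time.*

**Proof.** See Appendix A.8. □

### 5.3. Using the Core as a Network

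The next lemma is where condition (1) enters.

**Lemma 3.** *Let $(X,g')$ be convex of order three, and let $z\in\operatorname{Core}(X,g')$ be rational. There are polymatroid functions $\phi_v$, $v\in X$, computable in polynomial time, such that*
$$z(S)-g'(S)=\sum_{v\in S}\phi_v(X\setminus S)\qquad\text{for all }S\subseteq X. \tag{8}$$
*Consequently, if $(V,g)$ is convex of order three and the function $f$ in (7) is nonnegative, then*
$$f(T)=\sum_{v\in T}\phi_v(X\setminus T)+\sum_{v\in X\setminus T}\phi'_v(T) \tag{9}$$
*for polymatroid functions $\phi_v,\phi'_v$ computable in polynomial time.*

**Proof.** See Appendix A.9. □

One can read $\phi_v(U)$ as the joint capacity of the arcs from $U$ to $v$. The surplus that a core allocation gives to a coalition is then the capacity entering that coalition.

This representation permits a metric relaxation. For $D:X\times X\to\mathbb R_{\ge0}$, let
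$$\operatorname{cost}(D)=\sum_{v\in X}\Big[\hat\phi_v\big(D(\cdot,v)\big)+\hat\phi'_v\big(D(v,\cdot)\big)\Big].$$
Put $s=\min\{k,N/2\}$. We minimize $\operatorname{cost}(D)$ over vectors $(p_v)_{v\in X}$, where $D(u,v)=\langle p_v,p_v-p_u\rangle$, subject to
$$\begin{gathered}
D(u,v)\ge0,\qquad D(u,w)\le D(u,v)+D(v,w),\qquad\langle p_u,p_v\rangle\ge0,\\
\sum_{u\in X}\langle p_u,p_v\rangle\le s\|p_v\|^2,\qquad\sum_{v\in X}\|p_v\|^2=N.
\end{gathered} \tag{10}$$
This is a convex program in the Gram matrix. It combines the directed distances of [7], the Lovász-extension objective of [9,10], and spreading constraints as in [18].

For a feasible solution, $d(u,v)=\|p_u-p_v\|^2=D(u,v)+D(v,u)$ is a pseudometric. Define the *spread* of $\psi:X\to\mathbb R$ by
$$\operatorname{sp}(\psi)=N^{-2}\sum_{u,v\in X}|\psi(u)-\psi(v)|.$$

**Lemma 4.** *Let $k\ge2$. From a solution of (10), one can sample in polynomial time a function $\psi$ that is $1$-Lipschitz with respect to $d$ and has $\operatorname{sp}(\psi)=\Omega(1/\sqrt{\log k})$ with probability at least $1/2$.*

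**Proof.** See Appendix A.10. □

Lemma 4 is a local form of the structure theorem of Arora, Rao and Vazirani [6]. More general local forms are due to Chang, Naor and Ren [19]. We give a short direct proof. It takes the use of Gaussian maxima over balls from Rothvoss [20] and replaces chaining by an average over the radius.

**Proposition 5.** *For games that are convex of order three and $k\ge2$, there is a randomized polynomial-time sparse-set routine for size $k$ with loss $O(\sqrt{\log k})$. Its only possible error is to return nothing when it should return a set, and this has probability at most $1/2$.*

**Proof.** See Appendix A.11. □

**Corollary 1.** *For a game that is convex of order three, the minimum of $\lambda(S)/\min\{|S|,n-|S|\}$ over $\emptyset\ne S\subsetneq V$ can be approximated within $O(\sqrt{\log(k+1)})$ in randomized polynomial time. Here $k$ is the size of the smaller side of an optimal solution.*

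**Proof.** See Appendix A.11. □

## 6. Discussions

Stability requires a sharp boundary, much as the perturbation stability of Bilu and Linial [21] requires a sharp optimum. The thresholds above do not depend on this feature. In the spirit of [1], call a nonempty set $C$ an *$(h,b)$-cluster*, where $h>0$, if
$$\lambda(C)\le b|C|\qquad\text{and}\qquad\lambda(A)\ge h\min\{|A|,|C\setminus A|\}\quad\text{for all }A\subseteq C.$$
Such a set may have ambiguous members, so we ask only for approximate recovery.

**Proposition 6.** *Run $\mathrm{Refine}(k,h/(10\gamma))$ with a crack finder for size $k$ with loss $\gamma$. For every $(h,b)$-cluster $C$ with $|C|\le k$ and $b\le h/(40\gamma)$, some final part $X$ satisfies*
$$|X\triangle C|\le24\gamma\,\frac bh\,|C|.$$

**Proof.** See Appendix A.12. □

The set $R$ in Theorem 3 is a $(1,1/\rho)$-cluster, and that theorem also excludes approximate recovery. Thus the upper and lower bounds hold with $h/b$ in place of the contrast when a small fixed fraction of errors is allowed.

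We do not prove an unconditional lower bound for games of order three. However, improving Theorem 4 would improve the factor of [6], even if the improvement applied only to graphs.

**Proposition 7.** *Suppose a polynomial-time algorithm for weighted graphs returns only stable communities, including all those of size $k$ and contrast at least $\gamma(k)\ge1$. Then the edge expansion of a $k$-node graph can be estimated within a factor $O(\gamma(k))$ in polynomial time.*

**Proof.** See Appendix A.13. □

Stable communities complement the strong communities of [3] and need not include them. They depend on the game only through $\lambda$, so they ignore individual worths and the directions of arcs. We have not optimized the constants or the degrees of the polynomials, and both are large.

## 7. Conclusions

Comparing the price of detaching a coalition with the price of splitting it gives every convex game a unique dendrogram. With value queries, its communities of size $k\le n/2$ can be found in polynomial time down to a contrast of order $\max\{1,\sqrt{k/\log n}\}$, and this order is optimal. For games that are convex of order three, the core supplies a network, and a contrast of order $\sqrt{\log k}$ suffices regardless of the number of other players. Whether that second threshold is optimal in the oracle model remains open.

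## Appendix A

We repeatedly use the following consequence of the triangle inequality. If $h\ge0$ and $T$ minimizes $\lambda(T)+h|T\triangle Y|$ over some family of sets, then
$$\lambda(T)-\lambda(T')\le h|T\triangle T'|\qquad\text{for every }T'\text{ in that family}. \tag{A1}$$

### Appendix A.1

**Proof of Proposition 1.** Let $h$ be the right side of (4). Taking $T=V\setminus S$ shows that $h\ge0$. If $S$ is optimal for $x$, then
$$\lambda(S)-\lambda(T)\le x(S)-x(T)\le\|x\|_\infty|S\triangle T|,$$
so $\|x\|_\infty\ge h$. Conversely, let $x$ equal $h$ on $S$ and $-h$ elsewhere. Then $x(S)-x(T)=h|S\triangle T|$, so $S$ is optimal. □

### Appendix A.2

**Proof of Proposition 2.** An edge cut by $C$ but not by $T$ has an endpoint in $C\triangle T$. Hence $\lambda(C)-\lambda(T)\le b|C\triangle T|$, and $\pi(C)\le b$.

Let $S$ split $C$, and let $A$ be the smaller of the two pieces. Moving $A$ to the other camp removes weight at least $h|A|$ from the cut and adds at most $b|A|$. Thus $\pi(S)\ge h-b$. □

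### Appendix A.3

**Proof of Lemma 1.** (a) Fix $\pi(C)<h<\tau(C)$ and $\emptyset\ne Y\subsetneq C$. Let $T$ minimize $\lambda(T)+h|T\triangle Y|$ over all $T\subseteq V$. By (A1), $\pi(T)\le h$, so $T$ does not split $C$.

Submodularity and (4) give
$$\lambda(T\cap C)-\lambda(T)\le\lambda(C)-\lambda(T\cup C)\le\pi(C)|T\setminus C|.$$
Replacing $T$ by $T\cap C$ lowers the second term of the objective by $h|T\setminus C|$. Optimality therefore forces $T\subseteq C$, and so $T\in\{\emptyset,C\}$. Comparing $T$ with $Y$ gives
$$\lambda(Y)\ge\min\{h|Y|,\ \lambda(C)+h|C\setminus Y|\}.$$
Thus $Y$ is not an $a$-crack for any $a<h$. It follows that $\kappa(C)\ge h$, and we let $h\uparrow\tau(C)$.

(b) Write $\kappa=\kappa(C)$ and $\pi=\pi(C)$. By the symmetry of $\lambda$, we may complement $S$ and assume that $A=S\cap C$ has $|A|\ge|C|/2$. By the definition of $\kappa$, either $\lambda(A)-\lambda(C)\ge\kappa|C\setminus A|$ or $\lambda(A)\ge\kappa|A|$. Since $\lambda(C)\le\pi|C|\le2\pi|A|$, both cases give
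$$\lambda(A)-\lambda(C)\ge(\kappa-2\pi)|C\setminus A|.$$
Submodularity gives $\lambda(S)-\lambda(S\cup C)\ge\lambda(A)-\lambda(C)$, which proves the inequality. The bound on $\tau(C)$ follows from (4). □

### Appendix A.4

**Proof of Theorem 1.** If stable communities $C$ and $D$ intersect without being nested, each splits the other. Then $\pi(D)\ge\tau(C)>\pi(C)$ and $\pi(C)\ge\tau(D)>\pi(D)$, a contradiction. If $D\subsetneq C$, then $D$ splits $C$, so $\tau(C)\le\pi(D)$. □

### Appendix A.5

**Proof of Theorem 3.** Fix $V_0\subseteq V$ with $|V_0|=2k$, and choose a uniformly random $k$-subset $R$ of $V_0$. Put $\theta=k/\rho$ and $\ell=(k+\theta)/2$. For a set $S$, write $x=|S\cap R|$ and $y=|S\cap(V_0\setminus R)|$. Define $g=-r$, where
$$r(S)=\min\big\{k,\ \min(x,\ell)+\min(y,\ell)\big\}=\min\{k,\ x+y,\ \ell+x,\ \ell+y\}.$$
The function $r$ is a truncation of a polymatroid function, so the game is convex. Substitution gives $r(V\setminus S)=k-x-y+r(S)$. Therefore,
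$$\lambda(S)=\min\{x+y,\ \ 2k-x-y,\ \ \theta+k-x+y,\ \ \theta+k+x-y\}. \tag{A2}$$

*Contrast.* We have $\lambda(R)=\theta$. Let $j=k-x+y$, so that $0\le j\le|S\triangle R|$. The first two terms of (A2) are at least $\max\{0,k-j\}$, and the last two are at least $\theta$. Since $\theta<k$, this gives $\lambda(S)\ge\theta(1-j/k)$. Hence $\pi(R)\le\theta/k=1/\rho$.

If $S$ splits $R$, then $0<x<k$. Changing $x$ by one in the appropriate direction lowers a minimizing term of (A2) by one. Thus $\tau(R)\ge1$, and $R$ is stable with contrast at least $\rho$. Setting $y=0$ in (A2) also shows that $R$ is a $(1,1/\rho)$-cluster.

*Queries.* Call $S$ revealing if $|x-y|>\theta$. If $r(S)\ne\min\{k,|S\cap V_0|\}$, then $\max(x,y)>\ell$ and $\min(x,y)<k-\ell$, so $S$ is revealing. Every set with $|S\triangle R|<k-\theta$ is revealing as well. By Hoeffding's inequality for sampling without replacement [22], a fixed set is revealing with probability at most $2\exp(-\theta^2/(4k))$.

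Fix the algorithm's random bits, and answer each query $S$ by $-\min\{k,|S\cap V_0|\}$. The first $q$ sets that it queries or returns are independent of $R$. Unless one of them is revealing, the run on $g$ is identical and fails. A union bound completes the proof. □

### Appendix A.6

**Proof of Proposition 3.** For distinct $u,v$, compute the minimum $\lambda_{uv}$ of $\lambda$ over sets separating $u$ from $v$. For each $k$, with $\gamma=\gamma(k)$, run $\mathrm{Refine}(k,a)$ for all positive numbers of the form
$$a=\frac{2^{-j}\lambda_{uv}}{3\gamma},\qquad0\le j\le\lceil\log_2n\rceil. \tag{A3}$$
Return each final part $X$ with $|X|=k$ and $\pi(X)\le a/3$. By (4), the latter condition is tested by minimizing $\lambda(T)+(a/3)|T\triangle X|$.

*Termination.* Since $Y$ is a $\gamma a$-crack, it has a strictly smaller value in (6) than $\emptyset$ and $X$. Every split is therefore proper, and each run makes fewer than $2n$ calls.

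*Every returned set is stable.* A returned set $X$ is marked and has $k$ players, so it has no $a$-crack. Hence $\kappa(X)>a\ge3\pi(X)$, and Lemma 1(b) gives $\tau(X)>\pi(X)$.

*Every community of high contrast is returned.* Let $C$ be stable with $|C|=k$ and $\rho(C)\ge18\gamma$. Write $\tau=\tau(C)$ and $\pi=\pi(C)$. By (4), $\lambda(S)/n\le\pi(S)\le\lambda(S)$ for all $S$. Thus $\lambda_*/n\le\tau\le\lambda_*$, where $\lambda_*$ is the least $\lambda_{uv}$ with $u,v\in C$. Some value in (A3) therefore satisfies $\tau/2<3\gamma a\le\tau$. For this value, Lemma 1(a) gives
$$3\pi\le a,\qquad 2\gamma a\le\tfrac23\tau<\tau-2\pi\le\kappa(C)-2\pi.$$

Suppose that $C$ lies in a part $X$ and that a minimizer $T$ of (6) splits $C$. Both $T\cup C$ and $T\setminus C$ are subsets of $X$, so Lemma 1(b) contradicts (A1). Hence $C$ lies in a single final part $X$.

If $X\ne C$, then (4) gives $\lambda(C)\le\pi|C|$ and $\lambda(C)\le\lambda(X)+\pi|X\setminus C|$. So $C$ is an $a$-crack of $X$ with $k$ players, and $X$ could not have been marked. Therefore $X=C$, and $C$ is returned. □

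### Appendix A.7

**Proof of Lemma 2.** Suppose first that $\bar a>a$. With $N$ submodular minimizations, search for a nonempty $T\subseteq X$ with $\lambda(T)\le a|T|$. If there is none, then $X$ has no $a$-crack. Any such $T$ has $\lambda(T)\le aN<\lambda(X)$, so it is an $a$-crack.

Now suppose that $\bar a\le a$, and minimize $f$. A set with $f(T)<0$ is nonempty and proper, and $\lambda(T)<\bar a|T|\le\min\{a|T|,\lambda(X)\}$. It is therefore an $a$-crack.

In the remaining case $f\ge0$. Every $a$-crack $Y$ satisfies
$$f(Y)\le a|Y|,\qquad f(Y)\le(\bar a+a)|X\setminus Y|,$$
so $\Phi(Y)\le2a$. Call the routine with $b=2a$. If it returns $T$, then
$$\lambda(T)=f(T)+\bar a|T|\le\min\{(2\eta+1)a|T|,\ \lambda(X)+2\eta a|X\setminus T|\}.$$
Thus $T$ is a $(2\eta+1)a$-crack. □

### Appendix A.8

**Proof of Proposition 4.** At the cost of a constant factor, round $m$ down to a power of two. Let $J:X\to\{1,\dots,m\}$ be uniform and pairwise independent. Independently, let $\chi:X\to\{\pm1\}$ be uniform and four-wise independent. Random polynomials of degree at most three over a field of characteristic two provide both, with sample spaces of polynomial size.

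For every outcome $(J,\chi)$ and every $t\in\{\pm1\}^m$, put
$$y_i=t_{J(i)}\chi(i),\qquad x_i=\tfrac12\big(y_i-y(X)/N\big).$$
Then $\|x\|_\infty\le1$ and $x(X)=0$, so $x(T)\le\min\{|T|,N-|T|\}$. Let $\eta=7\lceil\sqrt{1+k/m}\,\rceil$, and minimize $f(T)-\eta b\,x(T)$ for each $x$. Any set of negative value is nonempty and proper, and has $\Phi(T)<\eta b$. Return such a set if one is found.

Suppose that $|Y|\le k$ and $\Phi(Y)\le b$. Put $s_0=\min\{|Y|,N-|Y|\}$. It suffices to show that some $x$ has $x(Y)>s_0/\eta$.

Let $u=\mathbf 1_Y-(|Y|/N)\mathbf 1$, so that $x(Y)=\langle y,u\rangle/2$. The best choice of $t$ gives
$$x(Y)=\frac12\sum_{j=1}^m|W_j|,\qquad W_j=\sum_{i:J(i)=j}\chi(i)u_i.$$
On the smaller side of $(Y,X\setminus Y)$, we have $|u_i|\ge1/2$. Let $n_j$ count the players of that side in bucket $j$. With $\mu=s_0/m$, we have $\mathbb En_j=\mu$ and $\mathbb En_j^2\le\mu+\mu^2$.

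Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$ for any nonzero bounded random variable $W$. Conditionally on $J$, four-wise independence gives $\mathbb EW_j^4\le3(\mathbb EW_j^2)^2$. Applying the inequality first to $W_j$ and then to $\sqrt{n_j}$, we obtain
$$\mathbb E|W_j|\ge\frac{\mathbb E\sqrt{n_j}}{2\sqrt3}\ge\frac{\mu}{2\sqrt3\sqrt{1+\mu}}.$$
Some outcome therefore has $x(Y)\ge s_0/(4\sqrt3\sqrt{1+k/m})>s_0/\eta$. □

**Proof of Theorem 2.** Combine Proposition 4, Lemma 2 and Proposition 3. □

### Appendix A.9

**Proof of Lemma 3.** First let $z$ be a marginal vector, with predecessor sets $P_v$. Define
$$\phi_v(U)=\Delta_vg'(P_v)-\Delta_vg'(P_v\setminus U).$$
This function vanishes at $\emptyset$. It is nondecreasing because $g'$ is convex, and it is submodular because $\Delta_vg'$ is supermodular. Adding the players of $S$ in the given order yields $g'(S)=\sum_{v\in S}\Delta_vg'(P_v\cap S)$, which proves (8). For a general core point, use (F2) and take the same convex combination of these functions.

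For (9), define two games on $X$:
$$g_1(T)=g(T)+\bar a|T|,\qquad g_2(T)=g(T\cup(V\setminus X))-g(V\setminus X).$$
Both are convex of order three, and
$$f(T)=\big[g_2(X)-g_2(X\setminus T)\big]-g_1(T).$$
The bracketed function is submodular and $f\ge0$. Hence (F3) provides $z$ with
$$g_1(T)\le z(T)\le g_2(X)-g_2(X\setminus T)\qquad\text{for all }T\subseteq X.$$
Since $f(X)=0$, both inequalities are tight at $X$. Thus $z$ lies in the cores of both games, and
$$f(T)=\big[z(T)-g_1(T)\big]+\big[z(X\setminus T)-g_2(X\setminus T)\big].$$
Applying (8) to each bracket proves (9). □

### Appendix A.10

**Proof of Lemma 4.** As is customary, we describe the rounding with exact Gaussian samples and real arithmetic.

*Reduction to one scale.* Put $q(v)=\|p_v\|^2$. Since $q(v)-q(u)=D(u,v)-D(v,u)$, the function $q$ is $1$-Lipschitz. If $\operatorname{sp}(q)\ge10^{-3}$, return $q$.

Otherwise, since $q$ has mean $1$, the mean of $|q-1|$ is below $10^{-3}$. The set $U=\{v:|q(v)-1|\le0.1\}$ then has at least $0.99N$ elements. For $v\in U$, let $B(v,t)=\{u\in U:d(u,v)\le t\}$. Every $u\in B(v,0.2)$ has $\langle p_u,p_v\rangle\ge0.8$. By (10),
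$$|B(v,0.2)|\le\frac{1.1s}{0.8}\le\min\{2k,\ 0.7N\}.$$
Call an ordered pair in $U$ *far* if its distance exceeds $0.2$. There are at least $0.99\cdot0.29N^2\ge N^2/4$ far pairs.

*Smoothing a Gaussian projection.* Let $\varepsilon=10^{-5}$. For a standard Gaussian vector $\xi$ and $v\in U$, define
$$M_\xi(v,t)=\max_{u\in B(v,t)}\langle\xi,p_u\rangle,\qquad A_\xi(v)=\frac1\varepsilon\int_0^\varepsilon M_\xi(v,t)\,dt,$$
and let $R_\xi(v)=M_\xi(v,2\varepsilon)-\langle\xi,p_v\rangle\ge0$. This last variable is a maximum of at most $2k$ centered Gaussians of variance at most $2\varepsilon$. Hence $\mathbb ER_\xi(v)\le\sqrt{\ln(2k)}$.

Let $u,v\in U$ with $\delta=d(u,v)\le\varepsilon$. The triangle inequality gives $B(u,t)\subseteq B(v,t+\delta)$. Therefore,
$$A_\xi(u)-A_\xi(v)\le\frac1\varepsilon\left(\int_\varepsilon^{\varepsilon+\delta}M_\xi(v,t)\,dt-\int_0^\delta M_\xi(v,t)\,dt\right)\le\frac\delta\varepsilon R_\xi(v). \tag{A4}$$

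Take an independent copy $\xi'$ of $\xi$, and write
$$\Psi(v)=A_\xi(v)-A_{\xi'}(v)=\langle\xi-\xi',p_v\rangle+e_v.$$
The map $\xi\mapsto A_\xi(v)-\langle\xi,p_v\rangle$ is an average of maxima of linear forms of norm at most $\sqrt\varepsilon$. It is thus $\sqrt\varepsilon$-Lipschitz, and the Gaussian Poincaré inequality bounds its variance by $\varepsilon$. As $e_v$ is the difference of two independent copies of this variable, $\mathbb Ee_v^2\le2\varepsilon$.

*Good points.* Put $H=100\sqrt{\ln(2k)}$ and $L=2H/\varepsilon$. Call $v\in U$ *good* if
$$|e_v|\le0.025,\qquad|\langle\xi-\xi',p_v\rangle|\le10,\qquad R_\xi(v)+R_{\xi'}(v)\le H.$$
By the inequalities of Chebyshev and Markov, a point fails to be good with probability at most $0.032+0.022+0.02=0.074$.

The function $\Psi$ is $L$-Lipschitz on the good points. For $d(u,v)\le\varepsilon$, this follows from (A4), applied to $\xi$ and to $\xi'$ in opposite directions. For $d(u,v)>\varepsilon$, it follows from $|\Psi(u)-\Psi(v)|\le21\le2H$. For $w\in X$, define
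$$\psi(w)=\min_{v\text{ good}}\big\{\Psi(v)/L+d(v,w)\big\},$$
with $\psi=0$ if no point is good. Then $\psi$ is $1$-Lipschitz and equals $\Psi/L$ on the good points.

*Spread.* For a far pair, $\langle\xi-\xi',p_u-p_v\rangle$ is a centered Gaussian of variance at least $0.4$. It lies in $[-0.1,0.1]$ with probability at most $0.13$. So, with probability at least $0.7$, both points are good and $|\psi(u)-\psi(v)|\ge0.05/L$. By Markov's inequality, with probability at least $1/2$ this holds for at least $40\%$ of the far pairs. In that event,
$$\operatorname{sp}(\psi)\ge0.4\cdot\frac14\cdot\frac{0.05}L=\Omega\big(1/\sqrt{\log k}\big).\qquad\square$$

### Appendix A.11

**Proof of Proposition 5.** The case $N=2$ is solved by enumeration, so let $N\ge3$. Compute the representation (9). The function $T\mapsto f(X\setminus T)$ has the same form, with $\phi$ and $\phi'$ exchanged. We run the procedure below for both functions, complementing the output of the second run. We may thus assume that the promised set $Y$ satisfies $|Y|\le s$ and $f(Y)\le b|Y|$.

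The one-dimensional vectors $p_v=\sqrt{N/|Y|}\,\mathbf 1_Y(v)$ satisfy (10). For them, $D(u,v)$ equals $N/|Y|$ when $u\notin Y$ and $v\in Y$, and equals zero otherwise. By (9), their cost is $Nf(Y)/|Y|\le Nb$.

The feasible set is bounded. The Gram matrix with unit diagonal and all other entries $1/(4N)$ is positive definite and satisfies every nontrivial inequality in (10) with slack at least $1/(4N)$. By (F4), the ellipsoid method [12] therefore finds in polynomial time a feasible solution with $\operatorname{cost}(D)\le2Nb$.

Sample $\psi$ from Lemma 4, and put $\psi_\pm=(q\pm\psi)/2$, where $q(v)=\|p_v\|^2$. Then
$$\psi_\pm(v)-\psi_\pm(u)\le\tfrac12\big(q(v)-q(u)+d(u,v)\big)=D(u,v). \tag{A5}$$
Since $\psi=\psi_+-\psi_-$, one of these two functions, say $\zeta$, has $\operatorname{sp}(\zeta)\ge\operatorname{sp}(\psi)/2$.

Let $T_t=\{v:\zeta(v)>t\}$. Integrating (9) and using (A5) and (F4), we obtain
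$$\int_{\mathbb R}f(T_t)\,dt=\sum_v\Big[\hat\phi_v\big((\zeta(v)-\zeta(\cdot))_+\big)+\hat\phi'_v\big((\zeta(\cdot)-\zeta(v))_+\big)\Big]\le2Nb.$$
On the other hand,
$$\int_{\mathbb R}\min\{|T_t|,N-|T_t|\}\,dt\ge\frac1N\int_{\mathbb R}|T_t|(N-|T_t|)\,dt=\frac N2\operatorname{sp}(\zeta).$$
With probability at least $1/2$, some nonempty proper level set therefore satisfies
$$\Phi(T_t)\le\frac{8b}{\operatorname{sp}(\psi)}=O\big(b\sqrt{\log k}\big).$$
Evaluate $\Phi$ exactly on all nonempty proper level sets of $\psi_+$ and $\psi_-$. Return a set only if it meets this $O(b\sqrt{\log k})$ bound. □

**Proof of Theorem 4.** Combine Proposition 5, Lemma 2 and Proposition 3. There are polynomially many calls in $n$ to the sparse-set routine. Repeating each call $O(n)$ times makes all of them correct with probability at least $1-2^{-n}$. □

**Proof of Corollary 1.** Take $X=V$, so that $f=\lambda$. Let $\lambda_0=\min_{u\ne v}\lambda_{uv}$. If $\lambda_0=0$, a set attaining it is optimal. Otherwise, the optimum lies in $[\lambda_0/n,\lambda_0]$. Apply Proposition 5 for all sizes and all $b=2^{-j}\lambda_0$ with $0\le j\le\lceil\log_2n\rceil$, and keep the best set found. □

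### Appendix A.12

**Proof of Proposition 6.** Put $a=h/(10\gamma)$. Let $K$ minimize $\lambda(T)-\frac h4|C\setminus T|$ over $T\subseteq C$ with $|T|\ge|C|/3$. Every such $T$ has $\lambda(T)\ge\frac h2|C\setminus T|$. Hence
$$\tfrac h4|C\setminus K|\le\lambda(K)-\tfrac h4|C\setminus K|\le\lambda(C)\le b|C|.$$
It follows that $|C\setminus K|\le4b|C|/h\le|C|/10$ and $\lambda(K)\le2b|C|\le a|K|$.

For $A\subseteq K$ with $|A|\ge|K|/2$, the choice of $K$ gives $\lambda(A)-\lambda(K)\ge\frac h4|K\setminus A|$. As in the proof of Lemma 1(b), every $S$ that splits $K$ then has some $S'\in\{S\cup K,S\setminus K\}$ with $\lambda(S)-\lambda(S')\ge\frac h4|S\triangle S'|$. Since $h/4>2\gamma a$, (A1) shows that $K$ is never split.

Let $X$ be the final part containing $K$. If $X\ne K$, then $K$ is not an $a$-crack of $X$, so $\lambda(K)>a|X\setminus K|$. In either case, $|X\setminus K|\le20\gamma b|C|/h$. Finally, $|X\triangle C|\le|X\setminus K|+|C\setminus K|$. □

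### Appendix A.13

**Proof of Proposition 7.** Let $G$ have $k$ nodes and edge expansion $h$. We may assume that $G$ is connected. Join two copies of $G$ by the matching between corresponding nodes, with weight $b>0$ on each matching edge. Let $C$ be one copy. Proposition 2 and $\lambda(C)=bk$ give $\pi(C)=b$ and $\tau(C)\ge h-b$.

We also have $\tau(C)\le h$. To see this, let $A$ attain the expansion of $G$, fix $h'>h$, and let $T$ minimize $\operatorname{cut}_G(T)+h'|T\triangle A|$. The set $A$ has a smaller value than both trivial sets, so $T$ is nonempty and proper. By (A1), its price in $G$ is at most $h'$. The union of the two copies of $T$ cuts no matching edge, so its price in the new graph is also at most $h'$. This union splits $C$, and we let $h'\downarrow h$.

Consequently, the algorithm returns $C$ only if $h>b$, and it does return $C$ if $h\ge(\gamma(k)+2)b$. Let $b$ range over powers of two; polynomially many values suffice. The largest $b$ for which $C$ is returned satisfies $b<h<2(\gamma(k)+2)b$. □
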